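# On the Horizon of Blind Separability by Temporal Predictability

Claude

*Autonomous unpublished manuscript*

The temporal predictability method separates a square invertible mixture of stationary uncorrelated sources if and only if their autocorrelations differ, provided that its covariance matrices are exact and its smoothing parameters can be chosen to suit the sources. This letter removes both provisos. To every closed parameter set that includes the ordinary covariance, and every precision $\epsilon$ of the matrices, we attach a number $N$, the horizon. As $N$ grows, a fixed number of sources whose autocorrelations differ by a fixed amount at lags below $N-4N^{1/3}\log^{2/3}N$ are separated with vanishing error. In contrast, some two sources whose autocorrelations differ by $1/2$ at a lag of at most $N+11(N+1)^{1/3}$ cannot be separated from these matrices by any algorithm. For exact matrices, $N$ is the sum of $(1-\lambda)/(1+\lambda)$ over the parameters. If all parameters are available, $N\sim\pi^{-1}\log(1/\epsilon)$. For two gaussian sources with spectral densities in $[1/4,L]$ and autocorrelations that differ by $1/4$ within $L$ lags, optimally tuned generalized eigendecomposition and whitened joint diagonalization have worst-case asymptotic variance $e^{(2\pi+o(1))L}$. In exact arithmetic, a reweighting of the same matrices needs only polynomially many samples.

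## 1 Introduction

In blind source separation (BSS), one observes

$$\mathbf x(t)=\mathbf A\mathbf s(t),\tag{1.1}$$

where neither the mixing matrix $\mathbf A$ nor the source vector $\mathbf s(t)$ is known. We take $\mathbf A\in\mathbb R^{n\times n}$ invertible, with $n\ge2$. The task is to find $\mathbf W$ such that each entry of

$$\mathbf y(t)=\mathbf W\mathbf A\mathbf s(t)\tag{1.2}$$

is close to a multiple of one source. For an output $\sum_jg_js_j$, we call $\max_{j\ne i}|g_j/g_i|$ its *crosstalk* relative to source $i$.

Independent component analysis solves this problem through nongaussianity (Comon, 1994). Second-order methods use lagged covariance matrices instead, and they succeed when the chosen lags distinguish the sources (Tong, Liu, Soon, & Huang, 1991; Belouchrani, Abed-Meraim, Cardoso, & Moulines, 1997). Their sensitivity and limiting distributions have been analyzed by Afsari (2008) and Miettinen et al. (2016). The temporal predictability method (Stone, 2001; Xie, He, & Fu, 2005) replaces lags by the errors of exponentially weighted predictors. Xie, Zhou, Yang, and Fu (2009) showed that two sources are distinguished by some pair of smoothing parameters exactly when their autocorrelations differ. To our knowledge, this is still the strongest separability theorem for the method. It does not say which parameters are needed, or what survives when the matrices are inexact.

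The main contribution of this letter is a separability theorem for a prescribed parameter set and a prescribed precision, with upper and lower thresholds that agree to first order (theorem 2). The criterion of Xie et al. (2009) is the case of exact matrices and unrestricted parameters. We then evaluate the threshold (theorem 3), give a finite-sample guarantee for a reweighted algorithm (theorem 4), and find the exact exponent in the worst-case variance of two standard algorithms (theorem 5).

Several earlier ideas are used or closely related. Byrnes, Georgiou, and Lindquist (2000) treated the variances of first-order filters as values of an analytic function. Karlsson and Georgiou (2013) bounded the resulting spectral uncertainty for error-free statistics, in a metric defined by Poisson kernels. Ran-Milo et al. (2024) proved that real diagonal state-space models need exponentially large weights or dimension to reproduce a delay. The exponential instability of analytic continuation is also well known (Trefethen, 2020). Our tools are rational interpolation (Walsh, 1969) and weighted Fekete points (Saff & Totik, 1997). Corollary 1 is at bottom the classical closure condition for rational functions with prescribed poles (Akhiezer, 1956), and we claim only its application. What is new is the two-sided threshold for arbitrary parameters and precision, together with its consequences for separation.

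Throughout, the sources are real, jointly stationary, ergodic, and mutually uncorrelated at all lags, with zero mean and unit variance. Logarithms are natural, and matrix norms are spectral norms.

## 2 Temporal Predictability and Lagged Covariance

For a parameter $0\le\lambda<1$, the prediction error of a signal $s$ is

$$f_s^{(\lambda)}(t)=s(t)-\bar s(t),\qquad \bar s(t)=\lambda\bar s(t-1)+(1-\lambda)s(t-1).\tag{2.1}$$

The initial value is forgotten geometrically, and we work in the steady state. For $\lambda=1$ we put $f_s^{(1)}=s$, which is the convention in footnote 1 of Xie et al. (2009).

Source $i$ has autocorrelation $\rho_i(\tau)=\int\cos\tau\omega\,dF_i(\omega)$. Its spectral measure $F_i$ is a symmetric probability measure, and by ergodicity it has no atom at $\omega=0$. Spectral densities are taken with respect to $d\omega/2\pi$. Write

$$\kappa(\lambda)=\frac{1-\lambda}{1+\lambda},\qquad \zeta=e^{i\omega}.$$

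The variance of $f_{s_i}^{(\lambda)}$ is $c_i^\lambda=\int H_\lambda\,dF_i>0$, where $H_1=1$ and, for $\lambda<1$,

$$H_\lambda(\omega)=\left|\frac{1-\zeta}{1-\lambda\zeta}\right|^2=\frac{2}{1+\lambda}\operatorname{Re}\frac{1-\zeta}{1-\lambda\zeta}=1+\kappa(\lambda)-2\kappa(\lambda)\operatorname{Re}\frac{\zeta}{1-\lambda\zeta}.\tag{2.2}$$

The prediction errors of $\mathbf x$ have covariance matrix $\mathbf C^\lambda=\mathbf A\operatorname{diag}(c_1^\lambda,\dots,c_n^\lambda)\mathbf A^{\mathrm T}$. The covariance rate of source $i$ is $c_i^\lambda/c_i^{\lambda'}$. Generalized eigendecomposition (GE) of $(\mathbf C^\lambda,\mathbf C^{\lambda'})$ extracts every source whose rate differs from all the others (Xie et al., 2009, theorems 2 and 3).

For a set $Z=\{\lambda_k\}\subset[0,1)$, put $\kappa_k=\kappa(\lambda_k)$ and

$$N=\sum_k\kappa_k,\qquad B(z)=\prod_k\frac{\lambda_k-z}{1-\lambda_kz}.\tag{2.3}$$

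The Blaschke product $B$ converges whenever $N<\infty$. Let $B_k$ be the same product without its $k$th factor. For finite $Z$, define

$$\ell_k(z)=\frac{B_k(z)}{B_k(\lambda_k)}\,\frac{1-\lambda_k^2}{1-\lambda_kz}=2\kappa_k\sum_{\tau\ge1}\alpha_{\tau k}z^{\tau-1}.\tag{2.4}$$

The real weights $\alpha_{\tau k}$ convert predictors into lags.

**Theorem 1.** *Let $Z$ be finite, let $L$ be an integer with $1\le L\le N-1$, and put*

$$\eta=\tfrac32\sqrt N\exp\!\Big(-\tfrac78(N-L)^{3/2}N^{-1/2}\Big).\tag{2.5}$$

*Then, for $1\le\tau\le L$ and all $\omega$,*

$$\Big|\cos\tau\omega-\sum_k\alpha_{\tau k}\big(1+\kappa_k-H_{\lambda_k}(\omega)\big)\Big|\le\eta,\qquad|\alpha_{\tau k}|\le\frac{2\eta}{|B_k(\lambda_k)|}.\tag{2.6}$$

All proofs appear in the appendix. Informally, a parameter $\lambda$ is worth a fraction $\kappa(\lambda)$ of one lag. The next section shows that it is worth no more.

## 3 Separability Analysis

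Let $\Lambda\subset[0,1]$ be the set of available parameters, with $1\in\Lambda$, and let $0\le\epsilon\le1$. Symmetric matrices $\hat{\mathbf C}^\lambda$ are *data of precision $\epsilon$* if

$$\|\mathbf A^{-1}(\hat{\mathbf C}^\lambda-\mathbf C^\lambda)\mathbf A^{-\mathrm T}\|\le\epsilon\qquad(\lambda\in\Lambda).\tag{3.1}$$

Equivalently, the prediction error variance of every unit-variance mixture is known to within $\epsilon$. We call source $i$ *$(L,\delta)$-distinct* if $\max_{1\le\tau\le L}|\rho_i(\tau)-\rho_j(\tau)|\ge\delta>0$ for every $j\ne i$.

**Definition 1.** *A set $Z\subset\Lambda\setminus\{1\}$ with $N<\infty$ is balanced if*

$$\kappa(\lambda)|B(\lambda)|\le\epsilon\quad\text{for all }\lambda\in\Lambda\setminus\{1\},\tag{3.2}$$

$$\kappa_k|B_k(\lambda_k)|\ge\epsilon\quad\text{for all }\lambda_k\in Z.\tag{3.3}$$

*Its sum $N$ is called the horizon of $\Lambda$ at precision $\epsilon$.*

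For $\epsilon=0$ we take $Z=\Lambda\setminus\{1\}$, so the horizon is $\sum_{\lambda\in\Lambda}\kappa(\lambda)$, possibly infinite. For $\epsilon>0$ and closed $\Lambda$, a finite balanced set exists by theorem 3. It need not be unique, and the results hold for every choice.

**Theorem 2 (separability theorem).**

*(a) Let $Z\subset\Lambda\setminus\{1\}$ be finite and satisfy equation 3.3. Let $1\le L\le N-1$ and $\theta=7N\eta+\epsilon$. If source $i$ is $(L,\delta)$-distinct and $\theta\le\delta/(24\sqrt n)$, then, from any data of precision $\epsilon$, the algorithm of section 4 yields an output with crosstalk at most $17\theta/\delta$ relative to source $i$.*

*(b) Let $Z$ have $N<\infty$ and satisfy equation 3.2. There are two independent gaussian sources with bounded spectral densities such that*

$$|\rho_1(\tau)-\rho_2(\tau)|\ge\tfrac12\quad\text{for some }\tau\le N+11(N+1)^{1/3},$$

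*while $|c_1^\lambda-c_2^\lambda|\le2\epsilon$ for all $\lambda\in\Lambda$. For these sources, one family of matrices is data of precision $\epsilon$ for every orthogonal $2\times2$ mixing matrix. Whatever $\mathbf W$ with nonzero rows is computed from it, there is such a mixing matrix for which both outputs have crosstalk at least $\tan(\pi/8)$ relative to either source.*

A finite balanced set satisfies both hypotheses. Moreover, for $N\ge2$,

$$L\le N-4N^{1/3}\log^{2/3}N\quad\Longrightarrow\quad 7N\eta\le11N^{-5}.\tag{3.4}$$

Thus guaranteed separability ends at lag $N$, up to a relative error $O(N^{-2/3}\log^{2/3}N)$. If $\epsilon=0$ and $\Lambda$ is infinite, part (a) applies to finite subsets whose sums approach the horizon. Part (a) also covers partial separation, since the other sources need not differ from each other.

For exact data we obtain a complete description of the useful parameter sets. Call a set $\Lambda\subset[0,1]$, not necessarily containing 1, *universal* if any two sources with different autocorrelations have different covariance rates for some $\lambda,\lambda'\in\Lambda$.

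**Corollary 1.** *A set $\Lambda$ is universal if and only if $\sum_{\lambda\in\Lambda}(1-\lambda)=\infty$. In that case, given $n$ sources with pairwise different autocorrelations and any $\lambda\in[0,1]$, there is a $\lambda'\in\Lambda$ for which one GE of $(\mathbf C^\lambda,\mathbf C^{\lambda'})$ separates all of them.*

At positive precision, even a continuum of parameters has a finite horizon.

**Theorem 3.** *Let $\Lambda$ be closed and $0<\epsilon\le1$. A finite balanced set exists, and every such set satisfies*

$$\pi N\le\log(1/\epsilon)+2\log(4N+1)+2.\tag{3.5}$$

*If $\Lambda=[0,1]$, then also*

$$\pi N\ge\log(1/\epsilon)+\log2-1.\tag{3.6}$$

*Hence the horizon of $[0,1]$ is $\pi^{-1}\log(1/\epsilon)+O(\log\log(1/\epsilon))$ as $\epsilon\to0$.*

Xie et al. (2009) expected the method to be more reliable than lag-based methods because no lags have to be selected. Theorems 2 and 3 give the price of this convenience. Guaranteeing separation up to lag $L$ requires precision $e^{-(\pi+o(1))L}$. With lagged covariance matrices, a precision of order $\delta/\sqrt n$ suffices for every $L$, by lemma 1 in the appendix.

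## 4 Algorithms and Evaluation

The reweighted algorithm has two steps. First, form

$$\tilde{\mathbf R}_\tau=\sum_k\alpha_{\tau k}\big[(1+\kappa_k)\hat{\mathbf C}^1-\hat{\mathbf C}^{\lambda_k}\big],\qquad\tau=1,\dots,L.\tag{4.1}$$

Second, perform joint approximate diagonalization (JAD): subject to $\mathbf W\hat{\mathbf C}^1\mathbf W^{\mathrm T}=\mathbf I$, minimize

$$J(\mathbf W)=\max_{\tau,i}\Big(\sum_{j\ne i}(\mathbf W\tilde{\mathbf R}_\tau\mathbf W^{\mathrm T})_{ij}^2\Big)^{1/2}.\tag{4.2}$$

Reweighting of lagged covariances goes back to Yeredor (2000). Here the weights depend only on $Z$.

The minimization is not convex, but it can be replaced by one GE of a random combination, as in He and Kressner (2024). Take independent $\xi_\tau$ uniform on $[-1,1]$, and use the pair $(L^{-1}\sum_\tau\xi_\tau\tilde{\mathbf R}_\tau,\hat{\mathbf C}^1)$. With probability at least $1-\beta$, theorem 2(a) then holds with $\beta\delta/(nL)$ in place of $\delta$.

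Now suppose that $\mathbf x(1),\dots,\mathbf x(T)$ are observed. Pad the record with zeros, start equation 2.1 at $\bar{\mathbf x}(1)=\mathbf 0$, and let

$$\hat{\mathbf C}^\lambda=\frac1T\sum_{t\ge1}f_{\mathbf x}^{(\lambda)}(t)f_{\mathbf x}^{(\lambda)}(t)^{\mathrm T}.\tag{4.3}$$

For $\lambda<1$, the terms with $t>T$ sum to $\bar{\mathbf x}(T+1)\bar{\mathbf x}(T+1)^{\mathrm T}/(1-\lambda^2)$. These matrices all come from one periodogram, so their errors are far from arbitrary. In exact arithmetic, the reweighted algorithm therefore reaches the horizon of exact data.

**Theorem 4.** *Let the sources be independent and gaussian, with spectral densities at most $M$. Let $Z\subset[0,1)$ be any finite set, let $1\le L\le N-1$ and $0<\beta<1$, and put*

$$\theta=CM\sqrt{\frac{n+\log(L/\beta)}T}+\frac LT+2\eta,$$

*where $C$ is an absolute constant. If source $i$ is $(L,\delta)$-distinct and $\theta\le\delta/(24\sqrt n)$, then, with probability at least $1-\beta$, equations 4.1 to 4.3 yield an output with crosstalk at most $17\theta/\delta$ relative to source $i$.*

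For comparison, consider two standard designs based on equation 4.3:

i. GE with a pair of parameters in $[0,1]$.

ii. Whitening by $\hat{\mathbf C}^1$, followed by orthogonal JAD of finitely many $\hat{\mathbf C}^{\lambda_k}$, with the sum of squared off-diagonal entries weighted by numbers $\nu_k>0$.

The parameters and weights may depend on the true spectra, but not on the record or its length. For two sources, write the estimate of $s_1$ as a multiple of $s_1+\hat es_2$. Let $V$ be the variance of the normal limit of $\sqrt T\hat e$. Put $V=\infty$ if the design does not distinguish the sources on exact matrices.

**Theorem 5.** *Let $\mathcal P_L$ be the class of $(L,1/4)$-distinct pairs of independent gaussian sources with spectral densities in $[1/4,L]$. For either type of design, as $L\to\infty$,*

$$\log\,\sup_{\mathcal P_L}\ \inf_{\text{designs}}V=2\pi L+O\big(L^{1/3}\log^{2/3}L\big).\tag{4.4}$$

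On the same class, apply theorem 4 with any $2L$ distinct parameters in $[0,0.1]$. For large $L$ and $T$ at least a constant times $L^2\log L$, the crosstalk is $O(L\sqrt{(\log L)/T})+e^{-cL}$ with probability $0.99$, where $c>0$ is absolute. Note that theorem 5 concerns limiting variances, and that it does not cover nonorthogonal JAD.

## 5 Examples

The following values are consequences of the theorems. No simulations are involved.

**5.1 Choice of Half-Lives.** Stone (2001) writes $\lambda=2^{-1/h}$, where $h$ is a half-life. Then $\kappa=\tanh(\log2/(2h))$, so a set of half-lives is universal if and only if $\sum\min(1,1/h)=\infty$. The positive integers are universal, and so are the primes. The squares are not. The half-lives $1,2,\dots,m$ have horizon $\frac12\log2\,\log m+O(1)$ on exact data.

**5.2 Dyadic Half-Lives.** The infinite set of half-lives $1,2,4,8,\dots$ has $N<\log2$. By theorem 2(b), it fails on exact data for two sources whose autocorrelations differ by $1/2$ at a lag of at most 13.

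**5.3 Double Precision.** For $\Lambda=[0,1]$ and $\epsilon=2^{-53}$, theorem 3 gives $11.5<N<15$. Hence there are two sources whose autocorrelations differ by $1/2$ at a lag of at most 42, although $|c_1^\lambda-c_2^\lambda|\le2^{-52}$ for every $\lambda\in[0,1]$.

## 6 Conclusion

Guaranteed separability by temporal predictability is governed by one number, the horizon. With exact matrices, each parameter adds $(1-\lambda)/(1+\lambda)$ to it. At precision $\epsilon$, the largest attainable horizon is asymptotic to $\pi^{-1}\log(1/\epsilon)$. The two standard designs inherit the corresponding exponential cost in their worst-case variance, whereas reweighting avoids it for gaussian sources in exact arithmetic. The exact width of the transition around the horizon remains open.

## Appendix

We write $\langle g\rangle=(2\pi)^{-1}\int_{-\pi}^\pi g$ and $\mathbf D_\tau=\operatorname{diag}(\rho_1(\tau),\dots,\rho_n(\tau))$.

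**Proof of Theorem 1.** Let $K=|Z|$. For $|\zeta|=1$ and $|z|<1$,

$$\frac1{1-z\zeta}=\sum_k\frac{\ell_k(z)}{1-\lambda_k\zeta}+\frac{B(z)B(\zeta)}{1-z\zeta}.\tag{A.1}$$

Indeed, $B(1/\zeta)B(\zeta)=1$, so $(1-B(z)B(\zeta))/(1-z\zeta)$ is a polynomial in $z$ of degree less than $K$, divided by $\prod_k(1-\lambda_kz)$. Each $\ell_k$ has the same form, and $\ell_k(\lambda_j)$ is 1 for $j=k$ and 0 otherwise. Agreement at the $K$ points $\lambda_j$ proves the identity.

On the circle $|z|=r=(1-p)/(1+p)$, with $0<p<1$,

$$\left|\frac{\lambda_k-z}{1-\lambda_kz}\right|\le\frac{r+\lambda_k}{1+r\lambda_k}=\frac{1-p\kappa_k}{1+p\kappa_k}\le e^{-2p\kappa_k}.\tag{A.2}$$

Since $\kappa_k\le1$, both $|B|$ and $|B_k|$ are at most $e^{-2p(N-1)}$ there.

Take $p=\frac12\sqrt{(N-L)/N}\le\frac12$. Then $1-r\ge4p/3$ and $\log(1/r)\le2p+p^3$. For $\tau\le L$, it follows that

$$\frac{r^{-(\tau-1)}e^{-2p(N-1)}}{1-r}\le\frac3{4p}e^{-2p(N-L)+p^3N}\le\eta.$$

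By Cauchy's estimate, the coefficient of $z^{\tau-1}$ in the last term of equation A.1 has modulus at most $\eta$. Since $1-\lambda_k^2\le4\kappa_k$, the same coefficient of $\ell_k$ has modulus at most $4\kappa_k\eta/|B_k(\lambda_k)|$. This gives the bound on $\alpha_{\tau k}$.

Finally, multiply equation A.1 by $\zeta$, compare coefficients of $z^{\tau-1}$, take real parts, and use equation 2.2. ∎

**Lemma 1.** *Let $\mathbf D_\tau$, $1\le\tau\le L$, be any diagonal matrices of norm at most 1. Suppose that for each $j\ne i$, the $i$th and $j$th entries of some $\mathbf D_\tau$ differ by at least $\delta>0$. Suppose also that $\hat{\mathbf C}^1$ and $\tilde{\mathbf R}_\tau$ are symmetric and that*

$$\|\mathbf A^{-1}\hat{\mathbf C}^1\mathbf A^{-\mathrm T}-\mathbf I\|\le\theta,\qquad\|\mathbf A^{-1}\tilde{\mathbf R}_\tau\mathbf A^{-\mathrm T}-\mathbf D_\tau\|\le\theta,\qquad\theta\le\frac{\delta}{24\sqrt n}.$$

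*Then every constrained minimizer of equation 4.2 has an output with crosstalk at most $17\theta/\delta$ relative to source $i$.*

**Proof.** Here $\delta\le2$ and $\theta<0.06$. Put $\boldsymbol\Sigma=\mathbf A^{-1}\hat{\mathbf C}^1\mathbf A^{-\mathrm T}$. Then

$$\|\boldsymbol\Sigma^{-1/2}-\mathbf I\|\le(1-\theta)^{-1/2}-1\le2\theta/3.$$

The feasible matrices are those with $\mathbf W\mathbf A=\mathbf Q\boldsymbol\Sigma^{-1/2}$ for an orthogonal $\mathbf Q$. For them, $\mathbf W\tilde{\mathbf R}_\tau\mathbf W^{\mathrm T}=\mathbf Q\mathbf Y_\tau\mathbf Q^{\mathrm T}$, where

$$\mathbf Y_\tau=\boldsymbol\Sigma^{-1/2}\mathbf A^{-1}\tilde{\mathbf R}_\tau\mathbf A^{-\mathrm T}\boldsymbol\Sigma^{-1/2},\qquad\|\mathbf Y_\tau-\mathbf D_\tau\|\le\frac{2\theta}{1-\theta}\le3\theta.$$

The choice $\mathbf Q=\mathbf I$ shows that $\min J\le3\theta$.

For a minimizer, pick a row $\mathbf q^{\mathrm T}$ of $\mathbf Q$ with $|q_i|\ge n^{-1/2}$, and set $\mu_\tau=\mathbf q^{\mathrm T}\mathbf Y_\tau\mathbf q$. Then $\|\mathbf Y_\tau\mathbf q-\mu_\tau\mathbf q\|\le J\le3\theta$, so $\|\mathbf D_\tau\mathbf q-\mu_\tau\mathbf q\|\le6\theta$.

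Fix $j\ne i$. For some $\tau$, the $i$th or the $j$th entry of $\mathbf D_\tau$ is at least $\delta/2$ away from $\mu_\tau$. Hence

$$\min(|q_i|,|q_j|)\le12\theta/\delta\le1/(2\sqrt n),$$

which forces $|q_j|\le12\theta/\delta$. It follows that $q_i^2\ge3/4$. The corresponding row $\mathbf g$ of $\mathbf W\mathbf A$ is within $2\theta/3$ of $\mathbf q$. Therefore $|g_i|\ge0.8$ and $|g_j|\le(12+4/3)\theta/\delta$. ∎

**Proof of Theorem 2(a).** Integrate equation 2.6 against each $F_j$. With exact matrices, $\mathbf A^{-1}\tilde{\mathbf R}_\tau\mathbf A^{-\mathrm T}$ is then within $\eta$ of $\mathbf D_\tau$. By equations 2.6 and 3.3, $\epsilon|\alpha_{\tau k}|\le2\eta\kappa_k$. The errors in the data therefore add at most $3\epsilon\sum_k|\alpha_{\tau k}|\le6N\eta$. Since $\eta+6N\eta\le7N\eta$, lemma 1 applies.

For the randomized variant, fix $j\ne i$ and condition on all the $\xi_\tau$ except one for which $|\rho_i(\tau)-\rho_j(\tau)|\ge\delta$. This shows that the $i$th and $j$th entries of $L^{-1}\sum\xi_\tau\mathbf D_\tau$ are closer than $\beta\delta/(nL)$ with probability at most $\beta/n$. Take a union bound and apply lemma 1 to the single combined matrix, for which GE attains $J=0$. ∎

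**Proof of Theorem 2(b).**

*1. The sources.* Put

$$a=(N+1)^{-1/3},\qquad d=2\lceil4/a\rceil,\qquad u(z)=\frac1d\Big(\sum_{j=0}^{d-1}(-z)^j\Big)^2.$$

Then $u(-e^{it})=w(t)e^{i(d-1)t}$, where $w(t)=\sin^2(dt/2)/(d\sin^2(t/2))$ is the Fejér kernel. Define

$$\phi_\pm(\omega)=|u(\zeta)|\pm\operatorname{Re}\big[\zeta u(\zeta)B(\zeta)\big].\tag{A.3}$$

We have $|B(\zeta)|=1$ for $\zeta\ne1$, and $uB$ is bounded and analytic in the disc with real coefficients. So $\phi_\pm$ are even, take values in $[0,2d]$, and have mean 1. Take independent gaussian sources with these spectral densities. They are ergodic, since their spectral measures have no atoms. Equation A.3 gives

$$\sum_{\tau\ge1}\big(\rho_1(\tau)-\rho_2(\tau)\big)z^{\tau-1}=u(z)B(z).$$

*2. The prediction errors are close.* Since $d$ is even, for $0\le\lambda<1$,

$$0\le u(\lambda)=\frac1d\Big(\frac{1-\lambda^d}{1+\lambda}\Big)^2\le\kappa(\lambda).$$

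By equation 3.2,

$$|u(\lambda)B(\lambda)|\le\epsilon\qquad(\lambda\in\Lambda\setminus\{1\}).\tag{A.4}$$

Equation 2.2 gives $c_1^\lambda-c_2^\lambda=-2\kappa(\lambda)u(\lambda)B(\lambda)$, which has modulus at most $2\epsilon$. Also $c_1^1=c_2^1=1$.

*3. The autocorrelations are far apart.* For $|t|<\pi$, the $k$th factor of $B(-e^{it})$ is $e^{i\psi_k(t)}$, where $\psi_k(t)=2\arctan(\kappa_k\tan(t/2))$. Its derivative satisfies $\kappa_k\le\psi_k'(t)\le\kappa_k\sec^2(t/2)$. So, for $|t|\le1$,

$$|\psi_k(t)-\kappa_kt|\le\kappa_k\,|2\tan(t/2)-t|\le\kappa_k|t|^3/10.$$

Let $m_0$ be an integer nearest to $N$, and let $\tau=d+m_0$. Then $\tau\le N+11/a$. Computing the coefficient of $z^{\tau-1}$ in $uB$ on the unit circle gives

$$|\rho_1(\tau)-\rho_2(\tau)|=|\langle w\cos\Psi\rangle|,\qquad\Psi(t)=\sum_k\psi_k(t)-m_0t.$$

For $|t|\le a$ we have $|\Psi|\le Na^3/10+a/2\le0.6$, so $\cos\Psi\ge0.825$. The mass of $w$ on $|t|>a$ is at most $2\cot(a/2)/(\pi d)\le1/(2\pi)<0.16$. Hence

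$$\langle w\cos\Psi\rangle\ge0.825\cdot0.84-0.16>\tfrac12.$$

*4. No algorithm succeeds.* The matrices $\hat{\mathbf C}^\lambda=\frac12(c_1^\lambda+c_2^\lambda)\mathbf I$ satisfy equation 3.1 for every orthogonal $\mathbf A$. The rows of $\mathbf W$ determine two angles modulo $\pi/2$, and some angle is at distance at least $\pi/8$ from both. Choose $\mathbf A$ to be the rotation whose first column has that angle. ∎

**Proof of Corollary 1.** The sums of $1-\lambda$ and of $\kappa(\lambda)$ converge together. If they converge, apply theorem 2(b) to $\Lambda\cup\{1\}$ with $\epsilon=0$ and $Z=\Lambda\setminus\{1\}$. This shows that $\Lambda$ is not universal.

Suppose that they diverge and that two sources have equal rates for all pairs from $\Lambda$. Then $c_1^\lambda=\gamma c_2^\lambda$ on $\Lambda$ for a constant $\gamma$. Put $\mu=F_1-\gamma F_2$ and

$$U(z)=\int\frac{1-\zeta}{1-z\zeta}\,d\mu.$$

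By equation 2.2 and the symmetry of $\mu$, the function $U$ vanishes on $\Lambda\setminus\{1\}$. For a finite subset $Z$ of this set, multiply equation A.1 by $1-\zeta$ and integrate against $\mu$. Equation A.2 gives, on $|z|=r$,

$$|U(z)|\le\frac{2\|\mu\|e^{-2pN}}{1-r},$$

where $\|\mu\|$ is the total variation. Since $N$ can be arbitrarily large, $U=0$.

Thus all Fourier coefficients of $\mu$ are equal, and $\mu$ is a multiple of the point mass at $\omega=0$. There is no such atom, so $\mu=0$. Hence $\gamma=1$ and $F_1=F_2$.

For the last assertion, fix $\lambda$ and two of the sources. The set of $\lambda'$ for which their rates agree is not universal, so it has a finite sum. A finite union of such sets cannot cover $\Lambda$. ∎

**Proof of Theorem 3.**

*1. Existence.* Let $\Lambda_\epsilon=\{\lambda\in\Lambda:\kappa(\lambda)\ge\epsilon\}$. This is a compact subset of $[0,\lambda_*]$, where $\lambda_*=(1-\epsilon)/(1+\epsilon)<1$. For finite $Z\subset\Lambda_\epsilon$, put

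$$\Phi(Z)=\prod_k\frac{\kappa_k}\epsilon\prod_{j<k}\frac{|\lambda_j-\lambda_k|}{1-\lambda_j\lambda_k},\qquad\Phi(\emptyset)=1.$$

If $|Z|=K$, then $\Phi(Z)\le\epsilon^{-K}\lambda_*^{K(K-1)/2}$, which tends to zero as $K\to\infty$. By compactness, $\Phi$ has a maximizer $Z$.

Adding a new point $\lambda\in\Lambda_\epsilon$ multiplies $\Phi$ by $\kappa(\lambda)|B(\lambda)|/\epsilon$. This proves equation 3.2 for such points, and it is trivial for the remaining points. Removing $\lambda_k$ divides $\Phi$ by $\kappa_k|B_k(\lambda_k)|/\epsilon$, which proves equation 3.3.

*2. An integral formula.* In the variable $s=\kappa(\lambda)\in(0,1]$,

$$|B(\lambda)|=\prod_k\frac{|s-\kappa_k|}{s+\kappa_k}.$$

Let $\nu$ be the probability measure $s(1-s^2)^{-1/2}ds$ on $(0,1)$. For $\vartheta,\varphi\in[0,\pi/2]$, we have the Fourier expansion

$$\log\left|\frac{\cos\vartheta+\cos\varphi}{\cos\vartheta-\cos\varphi}\right|=4\sum_{m\text{ odd}}\frac{\cos m\vartheta\cos m\varphi}m,$$

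which converges in $L^2(d\vartheta)$. Its integral against $\cos\vartheta\,d\vartheta$ over $(0,\pi/2)$ is $\pi\cos\varphi$. Substituting $s=\cos\vartheta$ and $\kappa_k=\cos\varphi$, and summing over $k$, gives

$$\pi N=\int\log(1/|B|)\,d\nu.\tag{A.5}$$

*3. Lower bound.* If $\Lambda=[0,1]$, equation 3.2 gives $1/|B|\ge s/\epsilon$. Since $\int\log s\,d\nu=\log2-1$, equation 3.6 follows.

*4. Upper bound.* The rational function $\prod_k(s+\kappa_k)/(s-\kappa_k)$ tends to 1 at infinity. Its residue at $\kappa_k$ has modulus $2\kappa_k/|B_k(\lambda_k)|\le2\kappa_k^2/\epsilon$. Partial fractions and subadditivity of the square root give

$$|B|^{-1/2}\le1+\sqrt{2/\epsilon}\sum_k\kappa_k|s-\kappa_k|^{-1/2}.$$

Since $\int_0^1|s-\kappa_k|^{-1/2}ds\le2\sqrt2$, we obtain $\int_0^1|B|^{-1/2}ds\le1+4N/\sqrt\epsilon$. Now use equation A.5, the identity $\int\log\sqrt{1-s^2}\,d\nu=-1$, and Jensen's inequality:

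$$\pi N=2+2\int\log\big(|B|^{-1/2}\sqrt{1-s^2}\big)\,d\nu\le2+2\log\big(1+4N/\sqrt\epsilon\big).$$

This implies equation 3.5. ∎

**Proof of Theorem 4.** The procedure is equivariant, so we may take $\mathbf A=\mathbf I$. Let $\hat{\mathbf P}(\omega)\succeq0$ be the real part of the periodogram matrix of the record. By Parseval's identity, $\hat{\mathbf C}^\lambda=\langle H_\lambda\hat{\mathbf P}\rangle$. The symmetrized sample autocovariance with divisor $T$ is $\hat{\mathbf R}_\tau=\langle\cos(\tau\omega)\hat{\mathbf P}\rangle$. Theorem 1 therefore gives, for every record,

$$-\eta\hat{\mathbf C}^1\preceq\tilde{\mathbf R}_\tau-\hat{\mathbf R}_\tau\preceq\eta\hat{\mathbf C}^1.\tag{A.6}$$

For a unit vector $\mathbf v$, the record of $\mathbf v^{\mathrm T}\mathbf s$ is gaussian, with a covariance matrix of norm at most $M$. The quantity $T\mathbf v^{\mathrm T}\hat{\mathbf R}_\tau\mathbf v$ is a quadratic form in this record, with a matrix of norm at most 1. It is thus a combination of $T$ independent $\chi_1^2$ variables with coefficients bounded by $M$. By Bernstein's inequality, $\mathbf v^{\mathrm T}\hat{\mathbf R}_\tau\mathbf v$ is within $C_0M(\sqrt{x/T}+x/T)$ of its mean, except with probability $2e^{-x}$, where $C_0$ is absolute.

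The norm of a symmetric matrix is at most twice the maximum modulus of its quadratic form on a $1/4$-net of the sphere, and there is such a net with at most $9^n$ points (Vershynin, 2018, sections 2.8, 4.2, and 4.4). Take $x=n\log9+\log(2(L+1)/\beta)$. The hypothesis on $\theta$ ensures $x\le T$ if $C$ is large, since $M\ge1$. The bias of $\hat{\mathbf R}_\tau$ is at most $\tau/T$. So, with probability at least $1-\beta$,

$$\max_{0\le\tau\le L}\|\hat{\mathbf R}_\tau-\mathbf D_\tau\|\le\theta-2\eta.$$

On this event, $\|\hat{\mathbf C}^1\|=\|\hat{\mathbf R}_0\|\le2$. Equation A.6 and lemma 1 complete the proof. ∎

**Proof of Theorem 5.** Take $\mathbf A=\mathbf I$, and let $\phi_1,\phi_2$ be the spectral densities.

*1. The limiting variance.* Let $\boldsymbol\Gamma(g)$ be the $T\times T$ Toeplitz matrix with symbol $g$. For bounded even $\chi$,

$$\langle\chi\hat P_{12}\rangle=T^{-1}\mathbf s_1^{\mathrm T}\boldsymbol\Gamma(\chi)\mathbf s_2,$$

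where $\mathbf s_1,\mathbf s_2$ are the two records. Given $\mathbf s_2$, the variable $\sqrt T\langle\chi\hat P_{12}\rangle$ is centered normal. Its conditional variance is $T^{-1}\mathbf s_2^{\mathrm T}\boldsymbol\Gamma(\chi)\boldsymbol\Gamma(\phi_1)\boldsymbol\Gamma(\chi)\mathbf s_2$, a random variable with variance $O(1/T)$.

For bounded symbols, $T^{-1}\operatorname{tr}\prod_j\boldsymbol\Gamma(g_j)\to\langle\prod_jg_j\rangle$ (Avram, 1988). Hence $\sqrt T\langle\chi\hat P_{12}\rangle$ is asymptotically normal with variance $\langle\chi^2\phi_1\phi_2\rangle$. The same trace formula and variance bound show that the diagonal entries of each $\hat{\mathbf C}^\lambda$ are consistent.

We claim that both types of design satisfy

$$\hat e=-\frac{\langle\chi\hat P_{12}\rangle}{\langle\chi\phi_2\rangle}+o_p(T^{-1/2})$$

for a function $\chi$ with $\langle\chi\phi_1\rangle=0$.

For GE, take the second row of $(\hat{\mathbf C}^\lambda-\hat\mu\hat{\mathbf C}^{\lambda'})(1,\hat e)^{\mathrm T}=\mathbf 0$, where $\hat\mu\to c_1^\lambda/c_1^{\lambda'}$ in probability. This gives the claim with

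$$\chi=H_\lambda/c_1^\lambda-H_{\lambda'}/c_1^{\lambda'}.$$

For JAD, put $\Delta_k=c_1^{\lambda_k}-c_2^{\lambda_k}$. Up to $o_p(T^{-1/2})$, the whitened matrix $\mathbf Y^k$ has off-diagonal entry

$$Y_{12}^k=\hat C_{12}^{\lambda_k}-\tfrac12(c_1^{\lambda_k}+c_2^{\lambda_k})\hat C_{12}^1.$$

Rotation by $\vartheta$ changes this entry to $Y_{12}^k\cos2\vartheta-\frac12(Y_{11}^k-Y_{22}^k)\sin2\vartheta$. To the same order, the minimizing angle near zero and the resulting error are

$$\vartheta=\frac{\sum_k\nu_k\Delta_kY_{12}^k}{\sum_k\nu_k\Delta_k^2},\qquad\hat e=\vartheta-\tfrac12\hat C_{12}^1.$$

This gives the claim with $\chi=\sum_k\nu_k\Delta_k(H_{\lambda_k}-c_1^{\lambda_k})$. In both cases,

$$V=\frac{\langle\chi^2\phi_1\phi_2\rangle}{\langle\chi(\phi_1-\phi_2)\rangle^2}.\tag{A.7}$$

*2. Upper bound.* Let $\log(1/\epsilon)=\pi(L+5L^{1/3}\log^{2/3}L)$, and take a finite balanced set $Z$ for $[0,1]$. For large $L$, theorem 3 shows that the hypothesis of equation 3.4 holds.

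If $|c_1^\lambda-c_2^\lambda|\le\epsilon$ on $Z$, then equations 2.6 and 3.3 give $|\rho_1(\tau)-\rho_2(\tau)|\le2\eta+2N\eta<1/4$ for all $\tau\le L$. This is impossible in $\mathcal P_L$. So some $\lambda\in Z$ has $|c_1^\lambda-c_2^\lambda|>\epsilon$.

GE with $(\lambda,1)$, or JAD with this one parameter, has $\chi$ proportional to $H_\lambda-c_1^\lambda$, a function bounded by 4. Since $\langle\phi_1\phi_2\rangle\le L$, we get $V\le16L/\epsilon^2$.

*3. Sources for the lower bound.* Now let $\log(1/\epsilon)=\pi(L-12L^{1/3})$, and again take a finite balanced set for $[0,1]$. By theorem 3, $N+11(N+1)^{1/3}\le L$ for large $L$. With $\phi_\pm$ from equation A.3, put

$$\phi_1=\tfrac12(1+\phi_+)+\epsilon\cos\omega,\qquad\phi_2=\tfrac12(1+\phi_-)-\epsilon\cos\omega.$$

These densities lie in $[1/4,d+1]$. The autocorrelations differ by at least $1/4$ at the lag $d+m_0\in[2,L]$. So the pair belongs to $\mathcal P_L$ for large $L$.

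We have $\phi_1-\phi_2=2\operatorname{Re}[\zeta G(\zeta)]$, where $G=\frac12uB+\epsilon$. This function is bounded by $d$ in the disc. By equation A.4, $0<G\le2\epsilon$ on $[0,1)$.

By equation 2.2, $\chi$ is a constant plus $\operatorname{Re}[\zeta v(\zeta)]$. Here $v$ is a real combination of the kernels $e_\lambda(z)=1/(1-\lambda z)$ for the parameters $\lambda<1$ of the design. Let $(\cdot,\cdot)$ be the $\ell^2$ inner product of Taylor coefficients, so that $(e_\lambda,G)=G(\lambda)$. Then

$$\langle\chi^2\rangle\ge\tfrac12\|v\|^2,\qquad\langle\chi(\phi_1-\phi_2)\rangle=(v,G).$$

Since $\phi_1\phi_2\ge1/16$, equation A.7 gives

$$V\ge\frac{\|v\|^2}{32(v,G)^2}.$$

It remains to prove $|(v,G)|=O(L^2\epsilon)\|v\|$, uniformly over designs.

*4. JAD.* We have $\Delta_k=-2\kappa(\lambda_k)G(\lambda_k)$, so $v$ is a positive combination of kernels. Thus $0\le(v,G)\le2\epsilon v(0)\le2\epsilon\|v\|$.

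*5. GE.* The function $v$ lies in the span of $e_\lambda$ and $e_{\lambda'}$ for some $0\le\lambda<\lambda'<1$. Put $y=(\lambda'-\lambda)/(1-\lambda\lambda')\in(0,1)$. The functions $e_\lambda$ and $e_{\lambda'}-(1+\lambda y)e_\lambda$ are orthogonal. Their norms are $(1-\lambda^2)^{-1/2}\ge1$ and $y(1-\lambda'^2)^{-1/2}\ge y$. The projection of $G$ on their span therefore has norm at most

$$2|G(\lambda)|+\frac{|\tilde G(y)-\tilde G(0)|}y,\qquad\tilde G(z)=G\Big(\frac{z+\lambda}{1+\lambda z}\Big).$$

The function $\tilde G$ is bounded by $d$ in the disc and by $2\epsilon$ on $[0,1)$. If $y\ge1/2$, the quotient is at most $8\epsilon$.

If $y<1/2$, let $Q$ be the Taylor polynomial of $\tilde G$ of degree $m=\lceil\log_2(d/\epsilon)\rceil=O(L)$. The Taylor coefficients of $\tilde G$ are bounded by $d$. So the remainder is at most $\epsilon$ on $[0,1/2]$, and it contributes at most $2\epsilon$ to the quotient. In particular, $|Q|\le3\epsilon$ on that interval.

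Markov's inequality states that $\max_I|Q'|\le2m^2|I|^{-1}\max_I|Q|$ on any interval $I$ (Borwein & Erdélyi, 1995). It gives $|Q'|\le12m^2\epsilon$ on $[0,1/2]$. The quotient is thus at most $(12m^2+2)\epsilon$, as required.

For both types of design, $\log V\ge2\log(1/\epsilon)-O(\log L)$. Together with step 2, this proves equation 4.4. ∎
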